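\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[square,numbers]{natbib}
\usepackage{fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fr}{\mathrm{F}}

\begin{document}
\title{Turning One Column: A Short Proof of Invariance Alignment under Concept Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a hidden confounder changes its distribution between training and deployment, the best linear predictor can change with it. Dharmakeerthi, Hur and Liang respond by fitting a ridge regression on a learned subspace, with a penalty on the shift in second moments. Their main theorem says that every admissible stationary point of this non-convex problem is nearly orthogonal to the confounded directions. We give a short proof of that theorem, with the same constant. The proof turns one basis vector in a plane, differentiates in the angle, and compares the ridge fit with the zero predictor. It needs no Riemannian gradient formula, trace inequality or resolvent bound. Their bound on the gap between target and source risk follows. A second derivative in the same angle shows that, for a large enough penalty, every local minimizer is admissible whenever the dimensions allow admissible points to exist.
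\end{abstract}

\section{Introduction}
A prediction rule is usually fitted in one environment, the source, and used in another, the target. If an unobserved variable acts on both the covariates and the response, a change in its distribution can make the best source rule a poor target rule. One remedy is to predict only from those directions of the covariate space that the hidden variable does not reach. \citet{DHL} search for such directions by penalized regression over the Stiefel manifold. Their objective is non-convex, so a useful guarantee has to cover stationary points. Two forces act at such a point.

\paragraph{Stability} The penalty measures how far the source and target second moments differ on the chosen subspace. It pushes the subspace away from the confounded directions.

\paragraph{Predictability} The source risk may pull the subspace toward those directions, because they carry information about the response. The ridge term limits the strength of this pull.

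\paragraph{This Paper} The proof in \citep{DHL}, which is the only earlier proof we know, writes the balance of these forces as an equation between two matrices and estimates the Frobenius norm of each. We show that the balance in a single direction already gives the whole theorem. In that direction the penalty is an explicit function of one angle.

\subsection{The Confounded Linear Model}

\begin{definition}[Model of \citep{DHL}]
\label{def:model}
Let $E \in \R^r$, $Z \in \R^k$, $W \in \R^d$ and $U \in \R$ be independent and square integrable, and set
\begin{equation*}
X = \Theta Z + \Delta E + W \;, \qquad Y = \langle \beta^\star, X \rangle + \langle \gamma, E \rangle + U \;,
\end{equation*}
with fixed $\Theta \in \R^{d \times k}$, $\Delta \in \R^{d \times r}$, $\beta^\star \in \R^d$ and $\gamma \in \R^r$. The source $\cS$ and the target $\cT$ differ only in the law of the confounder $E$. The column space of $\Delta$ is called the \textit{endogenous subspace}.
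\end{definition}

\subsection{A Motivating Example}
Suppose the learned subspace and the endogenous subspace are lines meeting at an angle $\theta$. Let the second moment along the endogenous line grow by $m$ from source to target. Along the learned line it then grows by $m \cos^2\theta$. The penalty is $\eta/4$ times the square of this shift, so its slope in $\theta$ has size
\begin{equation*}
\eta\, m^2 \cos^3\theta \, \sin\theta \;.
\end{equation*}
At a stationary point this must be cancelled by the slope of the risk, which is bounded independently of $\eta$. Hence $\cos^3\theta \sin\theta = O(1/\eta)$. We will see that, in a suitable basis, further dimensions can only make the penalty steeper.

\paragraph{Notations}
For $\cE \in \{\cS, \cT\}$, put $R_\cE(\beta) = \E_\cE[(Y - \langle X, \beta\rangle)^2]$, $\Sigma_\cE = \E_\cE[XX^\top]$ and $\Lambda_\cE = \E_\cE[EE^\top]$, and let $D = \Sigma_\cT - \Sigma_\cS$. We write $\|\cdot\|$, $\|\cdot\|_\op$ and $\|\cdot\|_\Fr$ for the Euclidean, operator and Frobenius norms, and $\|x\|_A^2 = \langle x, Ax\rangle$ for $A \succeq 0$. The Stiefel manifold $\St(d,\ell)$ consists of the $d \times \ell$ matrices with orthonormal columns.

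\subsection{Organization and Contribution}
Section~\ref{sec:method} sets out the assumptions and the objective. Section~\ref{sec:theory} states the results. Theorem~\ref{thm:align} contains the main theorem of \citep{DHL}, and its proof in Appendix~\ref{app:main} is our main contribution. Theorem~\ref{thm:risk} recovers their risk bound, again with the same constants. Theorem~\ref{thm:local}, on local minimizers, is a by-product of the new proof and does not appear in \citep{DHL}. Their finite-sample theorem is independent of these results, and we do not revisit it.

Appendix~\ref{app:lit} credits earlier work, and Appendix~\ref{app:disc} compares the two proofs. Appendix~\ref{app:proofs} contains all proofs, none of which invokes a result of \citep{DHL}.

\section{Methodology: Ridge Regression on a Penalized Subspace}
\label{sec:method}

\subsection{Second Moments under the Shift}
The following assumptions are in force throughout.

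\begin{assumption}
\label{asmp:base}
The variables $Z, W, U$ are centered, $\E[WW^\top] = \tau^2 I_d$ for some $\tau > 0$, and $\Delta^\top \Delta = I_r$.
\end{assumption}

\begin{assumption}[Richer Target]
\label{asmp:rich}
$\Lambda_\cT - \Lambda_\cS \succ 0$.
\end{assumption}

Both follow from the hypotheses of \citep{DHL}; see Appendix~\ref{app:asmp}. Since $\Theta Z + W$ is centered and independent of $E$,
\begin{equation}
\label{eq:moments}
\Sigma_\cE = \Delta \Lambda_\cE \Delta^\top + \Theta\, \E[ZZ^\top]\, \Theta^\top + \tau^2 I_d \succ 0 \;, \qquad D = \Delta (\Lambda_\cT - \Lambda_\cS) \Delta^\top \;.
\end{equation}
Let $\beta_\cS = \Sigma_\cS^{-1} \E_\cS[XY]$ be the source least squares coefficient. Our bounds involve three constants:
\begin{equation*}
m := \lambda_{\min}(\Delta^\top D \Delta) > 0 \;, \qquad L := \lambda_{\max}(\Sigma_\cS) \;, \qquad \kappa := \|\beta_\cS\|_{\Sigma_\cS} = \|\Sigma_\cS^{-1/2} \E_\cS[XY]\| \;.
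\end{equation*}

\subsection{The Objective on the Stiefel Manifold}
Fix $\upsilon, \eta > 0$. For $V \in \St(d,\ell)$ and $\alpha \in \R^\ell$, the objective of \citep{DHL} is
\begin{equation}
\label{eq:objective}
F(V,\alpha) := \tfrac12 R_\cS(V\alpha) + \tfrac{\upsilon}{2} \|\alpha\|^2 + \tfrac{\eta}{4} \|V^\top D V\|_\Fr^2 \;, \qquad \Phi(V) := \min_{\alpha \in \R^\ell} F(V,\alpha) \;.
\end{equation}
Completing the square gives $R_\cS(\beta) = R_\cS(\beta_\cS) + \|\beta - \beta_\cS\|_{\Sigma_\cS}^2$. The inner minimizer $\alpha_V$ is therefore the unique solution of the normal equation
\begin{equation}
\label{eq:normal}
V^\top \Sigma_\cS (\beta_\cS - V\alpha_V) = \upsilon\, \alpha_V \;,
\end{equation}
and both $\alpha_V$ and $\Phi$ are smooth in $V$.

A point $V$ is \textit{stationary} if the Riemannian gradient of $\Phi$ vanishes there. Equivalently, $\Phi$ has zero derivative at $V$ along every smooth curve in $\St(d,\ell)$ through $V$. For $\delta > 0$, the point $V$ is \textit{$\delta$-admissible} if $\|V^\top \Delta\|_\op^2 \le 1 - \delta$.

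\section{Theory: Alignment, Risk Stability, and Local Minimizers}
\label{sec:theory}

\subsection{Alignment of Stationary Points}
The smallest angle between the column space of $V$ and the endogenous subspace is the number $\theta \in [0, \pi/2]$ with $\cos\theta = \|V^\top \Delta\|_\op$. The first theorem extends the motivating example to all dimensions.

\begin{theorem}[Alignment]
\label{thm:align}
Every stationary point $V \in \St(d,\ell)$ satisfies
\begin{equation}
\label{eq:angle}
\eta\, m^2 \cos^3\theta \, \sin\theta \le \frac{\sqrt{L}\, \kappa^2}{2\sqrt{\upsilon}} \;.
\end{equation}
In particular, if $V$ is also $\delta$-admissible, then
\begin{equation}
\label{eq:align}
\|V^\top \Delta\|_\op^6 \le \frac{\delta^{-1} \lambda_{\max}(\Sigma_\cS)\, \|\Sigma_\cS^{-1/2} \E_\cS[XY]\|^4}{\lambda_{\min}(\Delta^\top D \Delta)^4} \cdot \frac{1}{4 \upsilon \eta^2} \;.
\end{equation}
\end{theorem}

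\begin{remark}
Inequality \eqref{eq:align} is exactly the alignment theorem of \citep[Section~4.1]{DHL}. As there, $V$ need not be a minimizer, $\ell$ is arbitrary, and $\Theta$ need not be orthogonal to $\Delta$. Inequality \eqref{eq:angle} shows what admissibility is for. When $\eta$ is large, $\theta$ must be close to $0$ or to $\pi/2$, and admissibility rules out the first case.
\end{remark}

The next example shows that both cases occur and that the power of $\eta$ in \eqref{eq:align} is optimal.

\begin{example}
Take $d = 2$, $k = r = \ell = 1$, $\Delta = e_1$, $\Theta = \beta^\star = e_2$, $\gamma = 2$, $\tau^2 = \E[Z^2] = \Lambda_\cS = 1/2$ and $\Lambda_\cT = 3/2$. Then $\Sigma_\cS = I_2$, $D = e_1 e_1^\top$ and $\beta_\cS = e_1 + e_2$. At $V = (\cos t, \sin t)^\top$, the function $\Phi$ equals a constant plus
\begin{equation*}
\varphi(t) = \frac{\eta}{4} \cos^4 t - \frac{\sin 2t}{2(1+\upsilon)} \;, \qquad \text{with} \qquad \varphi'(t) = -\eta \cos^3 t \, \sin t - \frac{\cos 2t}{1+\upsilon} \;.
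\end{equation*}
(i) For $\eta \ge 5$ we have $\varphi'(\pi/3) < 0 < \varphi'(\pi/2)$. A stationary point in between is $\tfrac34$-admissible and has $\cos^3 t \ge 1/(2(1+\upsilon)\eta)$. (ii) For any fixed $t \in (-\pi/2, 0)$ and large $\eta$, we have $\varphi'(t) > 0 > \varphi'(0)$. Hence other stationary points approach the endogenous line as $\eta \to \infty$.
\end{example}

\subsection{The Gap between Target and Source Risk}
Alignment limits how much the fitted predictor can deteriorate in the target. The following is the stability theorem of \citep[Section~4.2]{DHL}.

\begin{theorem}[Risk Stability]
\label{thm:risk}
Let $V$ be stationary and $\delta$-admissible, and let $\beta = V\alpha_V$. For every $\epsilon > 0$,
\begin{equation*}
R_\cT(\beta) - R_\cS(\beta) \le (1+\epsilon) \|\beta^\star + \Delta\gamma\|_D^2 + (1+\epsilon^{-1}) \frac{\lambda_{\max}(\Delta^\top D \Delta)\, L^{1/3} \kappa^{10/3}}{\delta^{1/3}\, m^{4/3}} \cdot \frac{1}{(4\upsilon)^{4/3} \eta^{2/3}} \;.
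\end{equation*}
\end{theorem}

\subsection{Admissibility of Local Minimizers}
If $\ell + r > d$, the column spaces of $V$ and $\Delta$ share a line, so no point is admissible. In every other case, a large penalty makes admissibility automatic at local minimizers.

\begin{theorem}[Local Minimizers]
\label{thm:local}
Suppose $\ell + r \le d$ and $\eta \ge (1 + L/\upsilon)\, \kappa^2 / m^2$. Then every local minimizer of $\Phi$ on $\St(d,\ell)$ is $\tfrac16$-admissible. It therefore satisfies \eqref{eq:align} and Theorem~\ref{thm:risk} with $\delta = 1/6$.
\end{theorem}

\section{Conclusion}
The alignment theorem of \citep{DHL} is a statement about one angle. The first derivative in that angle gives the theorem, and the second derivative removes its admissibility hypothesis for local minimizers under a large penalty. Both arguments use that the shift is positive definite on the endogenous subspace. For an indefinite shift the penalty can vanish on an endogenous line, so that case calls for a different statement.

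\newpage
\begin{center}
\textbf{\LARGE Supplementary Material for ``Turning One Column''}
\end{center}

\appendix
\section{Related Literature}
\label{app:lit}
The tradeoff between source accuracy and a representation that looks alike in both environments goes back to \citet{BenDavid}. \citet{DIP} learn such a representation as an orthogonal projection. On the causal side, \citet{PBM} use invariance across environments to identify causes, and \citet{Anchor} trade invariance against prediction. More recently, \citet{HaChen} study covariance matching under low-dimensional confounded shifts, in an anticausal model with a few target labels.

The closest work is \citep{DHL}. The model, the objective, the bound \eqref{eq:align} and Theorem~\ref{thm:risk} are theirs. So is the plan of weighing the penalty against the risk at a stationary point. Our deduction of Theorem~\ref{thm:risk} from Theorem~\ref{thm:align} also follows theirs, with shorter derivations of its two inputs.

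The tools we use are classical. Principal angles and vectors go back to Jordan; see \citet{BG}. Turning one basis vector traces a geodesic of the Grassmann manifold \citep{EAS}. Differentiating along geodesics built from principal vectors, in order to locate minimizers and stationary points, is a method used in robust subspace recovery by \citet{LZ} and \citet{MZL}. Holding the inner minimizer fixed is the envelope argument \citep{MS}, which \citep{DHL} also uses. Comparing a regularized fit with zero is routine in learning theory \citep{SC}. What we add is the observation that one such rotation and one such comparison give \eqref{eq:align} with no loss in the constant.

\section{Discussion}
\label{app:disc}

\subsection{Comparison to the Original Proof}
The argument in \citep[Appendix~C]{DHL} has three parts, and each is replaced here by a scalar statement.
\begin{enumerate}
\item It derives the full Riemannian gradient by projecting the matrix gradient onto the tangent space. We differentiate one function of one real variable.
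\item With $A = V^\top \Delta$ and $M = \Lambda_\cT - \Lambda_\cS$, it bounds
\begin{equation*}
\mathrm{Tr}\big[ A M A^\top A M (I_r - A^\top A) M A^\top A M A^\top \big]
\end{equation*}
from below through a chain of Loewner and trace inequalities. We use that one Rayleigh quotient is at least $m$ and that a sum of squares is nonnegative.
\item It substitutes the closed form of $\alpha_V$ and bounds the residual and the coefficient separately, using a lemma on ridge resolvents that is proved by singular value decomposition. We bound their product at once from $F(V,\alpha_V) \le F(V,0)$.
\end{enumerate}
The only preparation our proof needs is a basis that diagonalizes one symmetric matrix.

\subsection{The Assumption on the Shift}
\label{app:asmp}
The richer-target assumption is printed in \citep{DHL} as $D \succ 0$. This implies Assumption~\ref{asmp:rich}, because $\Delta^\top D \Delta = \Lambda_\cT - \Lambda_\cS$. By \eqref{eq:moments} it also forces $r = d$, and then no point is admissible. The discussion and the proof in \citep{DHL} work with $\Lambda_\cT \succ \Lambda_\cS$. We assume only this weaker condition, so Theorem~\ref{thm:align} covers both readings.

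\section{Technical Proofs}
\label{app:proofs}

\subsection{Proof of the Alignment Theorem}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:align}]
Assume $0 < \theta < \pi/2$, since otherwise the left side of \eqref{eq:angle} is zero. Let $P = \Delta\Delta^\top$ be the orthogonal projection onto the endogenous subspace. For an orthogonal matrix $O$, the map $V \mapsto VO$ preserves $\theta$ and $\Phi$, and hence stationarity. We may therefore assume that $V^\top P V$ is diagonal, with its largest eigenvalue $\cos^2\theta$ in the first position.

Split the first column of $V = [v_1, \ldots, v_\ell]$ as $v_1 = p \cos\theta + q \sin\theta$, where $p$ and $q$ are unit vectors with $Pp = p$ and $Pq = 0$. The other columns are orthogonal to $v_1$ and to $Pv_1$, and hence to $p$ and $q$. Thus
\begin{equation*}
V(t) := [\, p \cos t + q \sin t,\ v_2, \ldots, v_\ell \,]
\end{equation*}
is a curve in $\St(d,\ell)$ with $V(\theta) = V$. Hold $\alpha = \alpha_V$ fixed. By \eqref{eq:moments} we have $Dq = 0$, so summing the squared entries of $V(t)^\top D V(t)$ gives
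\begin{equation}
\label{eq:f}
f(t) := F(V(t), \alpha) = \tfrac12 \|V(t)\alpha - \beta_\cS\|_{\Sigma_\cS}^2 + \tfrac{\eta}{4} \big( a^2 \cos^4 t + 2b \cos^2 t \big) + \mathrm{const} \;,
\end{equation}
where $a = \langle p, Dp \rangle \ge m$ and $b = \sum_{j \ge 2} \langle p, D v_j \rangle^2 \ge 0$.

The difference $f(t) - \Phi(V(t))$ is nonnegative and vanishes at $t = \theta$, so its derivative there is zero. Stationarity then gives $f'(\theta) = 0$, that is,
\begin{equation*}
\eta\, (a^2 \cos^3\theta + b \cos\theta) \sin\theta = \big\langle V'(\theta)\alpha,\ \Sigma_\cS (V\alpha - \beta_\cS) \big\rangle \le \sqrt{L}\, \|\alpha\|\, \|V\alpha - \beta_\cS\|_{\Sigma_\cS} \;.
\end{equation*}
The last step is Cauchy--Schwarz, with $\|V'(\theta)\alpha\| = |\alpha_1| \le \|\alpha\|$. Finally, $2xy \le x^2 + y^2$ and $F(V,\alpha) \le F(V,0)$ give
\begin{equation*}
2\sqrt{\upsilon}\, \|\alpha\|\, \|V\alpha - \beta_\cS\|_{\Sigma_\cS} \le \upsilon \|\alpha\|^2 + \|V\alpha - \beta_\cS\|_{\Sigma_\cS}^2 \le \|\beta_\cS\|_{\Sigma_\cS}^2 = \kappa^2 \;.
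\end{equation*}
The last two displays prove \eqref{eq:angle}. Admissibility means $\sin^2\theta \ge \delta$, so squaring \eqref{eq:angle} gives \eqref{eq:align}.
\end{proof}

\subsection{Proofs of the Remaining Results in Section~\ref{sec:theory}}
Both proofs use a bound on the ridge coefficient. Write $\alpha = \alpha_V$ and $\beta = V\alpha$. Taking the inner product of \eqref{eq:normal} with $\alpha$ gives
\begin{equation}
\label{eq:alpha}
\upsilon \|\alpha\|^2 = \langle \beta, \Sigma_\cS(\beta_\cS - \beta) \rangle \le \|\beta\|_{\Sigma_\cS} \big( \kappa - \|\beta\|_{\Sigma_\cS} \big) \le \kappa^2/4 \;.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
By Definition~\ref{def:model} and $\Delta^\top\Delta = I_r$,
\begin{equation*}
Y - \langle X, \beta \rangle = \langle \beta^\star + \Delta\gamma - \beta,\ \Delta E \rangle + \big\{ \langle \beta^\star - \beta,\ \Theta Z + W \rangle + U \big\} \;.
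\end{equation*}
The term in braces is centered, independent of $E$, and has the same law in both environments. Hence, by \eqref{eq:moments} and Young's inequality,
\begin{equation*}
R_\cT(\beta) - R_\cS(\beta) = \|\beta^\star + \Delta\gamma - \beta\|_D^2 \le (1+\epsilon) \|\beta^\star + \Delta\gamma\|_D^2 + (1+\epsilon^{-1}) \|\beta\|_D^2 \;.
\end{equation*}
By \eqref{eq:align} and \eqref{eq:alpha},
\begin{equation*}
\|\beta\|_D^2 \le \lambda_{\max}(\Delta^\top D \Delta)\, \|V^\top\Delta\|_\op^2\, \|\alpha\|^2 \le \lambda_{\max}(\Delta^\top D \Delta) \Big( \frac{L \kappa^4}{4\upsilon\, \delta\, \eta^2 m^4} \Big)^{1/3} \frac{\kappa^2}{4\upsilon} \;,
\end{equation*}
which gives the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Suppose $V$ is a local minimizer with $\sin^2\theta < 1/6$. If $\theta > 0$, construct $V(t)$ and $f$ as in Appendix~\ref{app:main}; the change of basis preserves local minimality. If $\theta = 0$, make the same change of basis and put $p = v_1$, which then lies in the endogenous subspace. The columns of $V$ and $\Delta$ together span at most $\ell + r - 1 < d$ dimensions, so we can choose a unit vector $q$ orthogonal to all of them. With these $p$ and $q$, the curve stays in $\St(d,\ell)$ and \eqref{eq:f} still holds.

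For $t$ near $\theta$ we have $f(t) \ge \Phi(V(t)) \ge \Phi(V) = f(\theta)$, so $f''(\theta) \ge 0$. On the other hand, $V''(\theta)\alpha = -\alpha_1 v_1$, and differentiating \eqref{eq:f} twice gives
\begin{equation*}
f''(\theta) = \|V'(\theta)\alpha\|_{\Sigma_\cS}^2 + \alpha_1 \langle v_1, \Sigma_\cS(\beta_\cS - V\alpha) \rangle - \eta \big\{ a^2 \cos^2\theta\, (1 - 4\sin^2\theta) + b \cos 2\theta \big\} \;.
\end{equation*}
The first term is at most $L\alpha_1^2$, and the second equals $\upsilon\alpha_1^2$ by \eqref{eq:normal}. Since $\sin^2\theta < 1/6$, the expression in braces is at least $\tfrac56 \cdot \tfrac13\, m^2$. By \eqref{eq:alpha} and the hypothesis on $\eta$,
\begin{equation*}
f''(\theta) \le \frac{(L+\upsilon)\kappa^2}{4\upsilon} - \frac{5}{18}\, \eta m^2 \le \Big( \frac14 - \frac{5}{18} \Big) \eta m^2 < 0 \;,
\end{equation*}
a contradiction. Thus $V$ is $\tfrac16$-admissible. A local minimizer is stationary, so Theorems~\ref{thm:align} and~\ref{thm:risk} apply.
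\end{proof}

\end{document}
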